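\documentclass[prl,aps]{revtex4}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\Suc}{\mathsf{Suc}}
\newcommand{\Pre}{\mathsf{Pre}}

\begin{document}

\title{Hardness of inference in gapped quantum generative models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inference in a classical graphical model is efficient whenever its parent Hamiltonian has an inverse-polynomial spectral gap, because that Hamiltonian generates a rapidly mixing Markov chain. The quantum generative model of Gao, Zhang and Duan also has an explicit parent Hamiltonian, but its inference algorithm needs the gaps of a whole sequence of other Hamiltonians. Here we ask whether the gap of the model itself is enough. We construct models on the square lattice, with polynomial condition number and inverse-polynomial gap, whose one-qubit marginals solve any instance of End of Line that has a unique solution. Without the uniqueness promise, preparing any low-energy state of the parent Hamiltonian is PPAD-hard, although its exact ground state is given as part of the input. The models are injective projected entangled pair states of constant bond dimension. The intermediate gaps required by the known algorithms for preparing such states therefore cannot be replaced by the final gap, unless quantum computers solve these search problems efficiently.
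\end{abstract}

\maketitle

A spectral gap is the usual certificate that a probabilistic model is tractable. Let $p$ be the distribution of a bounded-degree factor graph with positive factors. The state $\sum_x\sqrt{p(x)}\ket x$ has a local parent Hamiltonian which is similar to the generator of Glauber dynamics \cite{VWPC}. If its gap is $\Delta$, the dynamics mixes in time $O(\Delta^{-1}\log(1/p_{\min}))$ \cite{LP}, and marginal probabilities can be estimated by sampling. No other Hamiltonian enters this argument.

Gao, Zhang and Duan \cite{GZD} introduced a quantum generative model (QGM) which contains factor graphs as a special case. In their supplement they attach to every QGM a local Hamiltonian $H_Q$ that has the model as its unique ground state, and they suggest a regularizer to keep the model well conditioned. The runtime of their inference algorithm, however, is governed by the smallest gap along a sequence of partially built networks. Does a well-conditioned QGM admit efficient inference as soon as $H_Q$ itself is gapped?

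Earlier work on projected entangled pair states (PEPS) does not decide this. Schwarz, Temme and Verstraete \cite{STV} took up the question of Ref.~\cite{VWPC} of whether gapped PEPS can be prepared efficiently. They gave a polynomial-time algorithm for well-conditioned injective PEPS, assuming a gap for every intermediate state. Faster preparation \cite{GMC} and quasi-polynomial contraction \cite{SBE} rest on such uniform gaps too, and rapid dissipative preparation is known for tensors close to isometries \cite{BSCT}. A single gap suffices for sampling if ratios of amplitudes can be computed \cite{BCGL}, but a tensor network does not supply them. On the other side, local observables are PP-hard for general PEPS \cite{SWVC}. For injective PEPS they were shown to be BQP-hard \cite{ABN,MT} and then PP-hard \cite{HWM}. The PP-hard instances cannot have an inverse-polynomial gap unless $\mathsf{PP}=\mathsf{QMA}$. The BQP-hard instances, like the hard instances of Ref.~\cite{GZD}, are easy for a quantum computer. We know of no earlier evidence that a gapped injective PEPS can be hard for a quantum computer.

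In this paper we give such evidence. We first define the model. Let $\ket G$ be a graph state on $m$ qubits, with stabilizers $K_i=X_i\prod_{j\sim i}Z_j$. A QGM and its parent Hamiltonian are \cite{GZD}
\begin{equation}
\ket Q=M_1\otimes\cdots\otimes M_m\ket G,\qquad
H_Q=\sum_i\big(M_{[i]}^{-1}\big)^\dagger\,\frac{1-K_i}2\,M_{[i]}^{-1}.
\end{equation}
Each $M_i$ is an invertible $2\times2$ matrix with smallest singular value normalized to one, and $M_{[i]}$ is the product of these matrices over $i$ and its neighbors. The condition number is $\kappa=\max_i\|M_i\|$, and the gap $\Delta$ is the second smallest eigenvalue of $H_Q$. The model distribution $q$ is obtained by measuring a set of visible qubits in the computational basis.

We call the model a \emph{lattice QGM} if its qubits are placed on a square lattice, a bounded number per site, so that the edges of $G$ between different sites form a matching and join only adjacent sites. These edges are maximally entangled pairs, and $\ket G$ is obtained from them by on-site isometries. A lattice QGM is therefore an injective PEPS of constant bond dimension, whose tensors have condition number $\kappa^{O(1)}$.

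The problem we encode is End of Line, which defines the class PPAD \cite{Pap}. An instance consists of two circuits $\Suc,\Pre:\{0,1\}^r\to\{0,1\}^r$ of total size $n$. A string $u$ is a sink if $\Pre(\Suc(u))\ne u$, and $v$ is a source if $\Suc(\Pre(v))\neq v$. There are as many sinks as sources. Given that $0^r$ is a source, a solution is a sink or another source. We call the instance \emph{unique} if $0^r$ is its only source, so that it has a single sink $u^*$. Unique instances encode P-matrix linear complementarity, unique sink orientations and simple stochastic games \cite{FGMS}. They are classically hard under assumptions on obfuscation \cite{BPR}, and no polynomial-time quantum algorithm for them is known.

\begin{theorem}\label{t1}
Given a unique instance of End of Line and an index $i$, one can construct in classical polynomial time a lattice QGM with one visible qubit such that
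\[
\kappa\le\poly(n),\qquad \Delta\ge1/\poly(n),\qquad q(u^*_i)\ge0.99 .
\]
\end{theorem}

Suppose that unique instances cannot be solved in quantum polynomial time. Then no quantum algorithm running in time $\poly(m,\kappa,1/\Delta)$ can estimate a one-qubit marginal to within $0.4$, or prepare $\ket Q$ to trace distance $0.4$. Gradients for training are hard as well. Indeed, for the single data point $0$, multiplying the visible matrix on the left by $\mathrm{diag}(e^\theta,1)$ changes the Kullback--Leibler divergence at the rate $-2q(1)$. By adding idle sites we may even require $\kappa\le m^\epsilon$ and $\Delta\ge m^{-\epsilon}$, for any fixed $\epsilon>0$.

Without the uniqueness promise the gap may close, but the same construction controls the whole low-energy space.

\begin{theorem}\label{t2}
Given any instance of End of Line, one can construct in classical polynomial time a lattice QGM with $\kappa\le\poly(n)$ such that
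\[
H_Q+\Pi_\Omega\succeq1/\poly(n).
\]
Here $\Pi_\Omega$ projects onto a set $\Omega$ of computational basis strings, from each of which a solution can be read in polynomial time. Hence it is PPAD-hard to prepare any state, pure or mixed, whose energy is below a fixed inverse polynomial.
\end{theorem}

Both theorems also hold for the usual parent Hamiltonian of the PEPS, which is the sum of the projectors onto the kernels of the two-site reduced states. The reason is that each term of $H_Q$ acts within two adjacent sites, annihilates $\ket Q$ and has norm at most one, so it is dominated by one of these projectors.

One should not expect NP-hardness in Theorem \ref{t1}. Copies of a unique gapped ground state certify its marginals. Gapped inference therefore lies in the promise class $\mathsf{QMA}\cap\mathsf{coQMA}$, and a many-one reduction from NP would give $\mathsf{NP}\subseteq\mathsf{coQMA}$. In particular, we cannot simply encode a formula that may or may not have a satisfying assignment, as one does for general frustration-free Hamiltonians. Every choice of invertible $M_i$ has a zero-energy state, which points to a problem that always has a solution. A different link between total search and frustration-free Hamiltonians, concerning product ground states, appears in Ref.~\cite{AGR}.

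The construction rests on the following idea. The existence of a solution to End of Line can be proved by evaluating one signed sum in two ways. Under one pairing of its terms everything cancels except the sources, and under another everything cancels except the sinks. This is the involution principle \cite{GM}, known in proof complexity as the link between PPAD and Nullstellensatz \cite{NS}. We make the partial sums into amplitudes of $\ket Q$, and the steps of the proof into local linear constraints. Each constraint bounds an amplitude by amplitudes of larger weight, so a vector of low energy must concentrate on a solution. A wrong branch carries no weight because its amplitude is forced to vanish. Positive weights cannot do this: a classical chain that runs into a wrong branch is trapped there, and its gap closes.

The main difficulty is that the weights span an exponential range, whereas a local defect costs only a polynomial factor when $\kappa$ is polynomial. The proof, given in the Supplementary Material, has four steps.
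\begin{description}
\item \textbf{Step 1:} Write the signed sum as $\sum(-1)^p$ for a polynomial $p$ of degree five, so that every cancellation is the flip of one variable.
\item \textbf{Step 2:} Encode each variable in a code of Shor's type \cite{Shor} whose blocks are ferromagnets on expanders. Prove the gap for a family of nonlocal weights that change only polynomially under any single defect.
\item \textbf{Step 3:} Show that every efficiently computable weight with this property is, approximately, the marginal of a bounded-degree factor graph, with only a polynomial loss in the gap.
\item \textbf{Step 4:} Convert the result into a graph state on the square lattice.
\end{description}

To summarize, an inverse-polynomial gap guarantees efficient inference for factor graphs, while for quantum generative models it is compatible with the hardness of unique End of Line. Our condition number and inverse gap grow with the system, although as an arbitrarily small power. Whether hardness persists when both are constant remains open.

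\clearpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\textbf{\large Supplementary Material}\end{center}

This supplement proves Theorems \ref{t1} and \ref{t2}. We first restate them as two inequalities that survive the addition of auxiliary qubits. We then prove these inequalities for an idealized system and carry them, in stages, to a lattice QGM. Throughout, $n$ is large, $\poly$ denotes a polynomial in $n$, and $x^i$ is the string $x$ with bit $i$ flipped. All constructions take polynomial time.

\section{Two inequalities}

A \emph{system} is a finite-dimensional Hilbert space with a seminorm $\cE$ and an orthogonal projector $\Pi_*$. It is \emph{sound} if
\[
\|f\|\le\poly\cdot\big(\cE(f)+\|\Pi_*f\|\big)\quad\text{for all }f,
\]
and \emph{gapped} if $\|f\|\le\poly\cdot\cE(f)$ on a subspace of codimension at most one. A system \emph{refines} another if there is a linear map $\tau$ from the first to the second with
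\begin{equation}\label{ref}
\cE(\tau f)\le\poly\cdot\cE(f),\qquad
\|f\|\le\poly\cdot\big(\|\tau f\|+\cE(f)\big),\qquad
\|\Pi_*\tau f\|\le\poly\cdot\|\Pi_*f\|.
\end{equation}
A refinement of a sound system is sound, and a refinement of a gapped system is gapped.

For a QGM of bounded degree with $\kappa\le\poly$, write $M=\bigotimes_iM_i$ and $\widetilde O=MOM^{-1}$, and set
\[
\cE(\phi)=\sum_i\|(1-\widetilde K_i)\phi\|.
\]
Since $1-\widetilde K_i=M_{[i]}(1-K_i)M_{[i]}^{-1}$, the quantities $\cE(\phi)^2$ and $\bra\phi H_Q\ket\phi$ agree up to polynomial factors. With $\Pi_*=\Pi_\Omega$, soundness is the inequality of Theorem \ref{t2}. By the min-max principle, a gapped QGM has $\Delta\ge1/\poly$.

Our intermediate systems are \emph{weighted circuits} $(W,\rho)$ on polynomially many qubits. Here $W$ is a constant-depth circuit of Hadamard gates, controlled Hadamard gates, and invertible diagonal gates of bounded arity and polynomial condition number. The weight $\rho$ is a positive function on strings with $\rho(x^i)\le\poly\cdot\rho(x)$. We set
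\[
\|f\|^2=\sum_x\rho(x)|f(x)|^2,\qquad A_i=1-WX_iW^{-1},\qquad\cE(f)=\sum_i\|A_if\|.
\]
Each $A_i$ acts on boundedly many qubits and has polynomially bounded entries, so it has polynomial norm in the weighted space. The vector $\psi=W\ket{+\cdots+}$ has $\cE(\psi)=0$, and the \emph{distribution} of the circuit is proportional to $\rho|\psi|^2$. The projector $\Pi_*$ is that of a set $\Omega$ of strings. Whenever we add qubits, membership in $\Omega$ ignores them.

\section{A signed sum for End of Line}

For a polynomial $p$ over $\mathbb F_2$, let $\partial_jp$ be its change when variable $j$ is flipped.

\begin{lemma}\label{sum}
From an instance of End of Line one can construct a multilinear polynomial $p$ of degree at most five, in \emph{data variables} $y$ and further variables called \emph{multipliers}. One also obtains a data assignment $y^0$, an efficiently recognizable set $Y^*$ of data assignments each of which displays a solution, and two efficient deterministic procedures, the \emph{source} and \emph{sink} procedures, which read variables one at a time. They have the following properties.
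\begin{enumerate}
\item The set of variables read so far always belongs to an explicit list of polynomial length.
\item Either a run stops with exactly one unread variable $j$, and $\partial_jp=1$ on the values read, or it reads all variables. In the latter case $y\in Y^*$ for the sink procedure, and $y\in Y^*\cup\{y^0\}$ for the source procedure.
\item When $y=y^0$, every multiplier $j$ has $\partial_jp=0$, and the source procedure reads all data variables first.
\item If the instance is unique, then $|Y^*|=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that gates have at most two inputs. Take wires $w=(u,\alpha,v,\beta)$, where $u,v\in\{0,1\}^r$, the register $\alpha$ has a wire for each gate of $\Suc$ applied to $u$, and $\beta$ has a wire for each gate of $\Pre$ applied to $v$. At each time $t$ of a cyclic program, wire $i$ has an equation $e_i^t(w)=0$. Either $e_i^t$ vanishes identically and the wire is free, or $e_i^t=w_i+g$ with $g$ a function of at most two other wires. Let $V_t$ be the solution set at time $t$. A \emph{write step} changes a single $e_i$ from $w_i+g$ to $w_i+g'$, while $w_i$ occurs in no other equation. Erasing is the case $g'=0$. The program computes and uncomputes in Bennett's manner \cite{Ben}:
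\begin{itemize}
\item Start with $u$ free and all other wires zero. Write $\alpha$ gate by gate, copy its outputs to $v$, and write $\beta$ gate by gate.
\item \emph{Sink step:} equate $u$ with the outputs of $\beta$.
\item \emph{Source step:} make $v$ free.
\item Erase $\alpha$ in reverse order, then $u$, then $\beta$ in reverse order. Copy $v$ to $u$.
\item In one step, replace ``$v$ free, $u=v$'' by ``$u$ free, $v=u$''. Erase $v$. Add idle steps so that the period is $2L$ with $L$ even.
\end{itemize}
Between the sink and source steps, $V_t$ consists of the pairs with $v=\Suc(u)$ and $u=\Pre(v)$, together with their gate values. So the sink step removes one point for each sink, and the source step adds one point for each source. Every other step is a write step or leaves $V_t$ unchanged.

Encode time in $L$ clock bits by $c(t)=1^t0^{L-t}$ and $c(L+t)=0^t1^{L-t}$, for $0\le t<L$. Each step flips one bit, and steps of opposite parity flip disjoint sets of bits. A string is a codeword exactly when $(c_i+c_j)(c_j+c_k)=0$ for all $i<j<k$. On codewords, the indicator of time $t$ is a polynomial $\chi_t$ in two clock bits. Put $y=(c,w)$, and let $p$ be the multilinear form of
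\[
\sum_ic_i+\sum_{i<j<k}\mu_{ijk}(c_i+c_j)(c_j+c_k)+\sum_t\chi_t(c)\sum_i\lambda_ie_i^t(w),
\]
with multipliers $\mu_{ijk}$ and $\lambda_i$. Call $y$ legal if $c=c(t)$ and $w\in V_t$ for some $t$. If $y$ is legal, every multiplier $j$ has $\partial_jp=0$. Otherwise some multiplier has $\partial_jp=1$.

The source procedure uses the steps that have the parity of the source step. The sink procedure uses the other steps. Each runs as follows, reading the variables in each instruction in a fixed order.
\begin{enumerate}
\item Read the clock bits that its own steps never flip. The codewords consistent with these values are either none, or the two ends $c(t),c(t+1)$ of one of its own steps. In the second case let $c_a$ be the bit flipped by that step, and read the remaining clock bits other than $c_a$. If no codeword is consistent with the values read, go to instruction 4.
\item If step $t$ writes wire $i$, read $\lambda_i$. Select $c_a$ if $\lambda_i=0$, and $w_i$ if $\lambda_i=1$.
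\item If step $t$ is not a write step, read $w$. Select $c_a$ if $w\in V_t\cap V_{t+1}$.
\item If nothing has been selected, read the rest of $y$. If $y$ is illegal, select the first multiplier $j$ with $\partial_jp=1$.
\item Read all remaining variables except the selected one, if there is one.
\end{enumerate}
In instruction 2 we have $\partial_{c_a}p=1+\lambda_i(g+g')$ and $\partial_{w_i}p=\lambda_i$. When instruction 3 selects $c_a$, we have $\partial_{c_a}p=1$. So the selected variable always has derivative one.

Nothing is selected only if $y$ is legal and $w$ is a point removed by the sink step or added by the source step. Let $y^0$ be the assignment of this kind that belongs to the source $0^r$, and let $Y^*$ consist of all the others. This gives properties 2--4. Property 1 holds because the set read so far is determined by $t$, the instructions executed, the selected variable and the number of variables read.
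\end{proof}

\section{A gapped family of weights}

Let $p$ have $N$ variables. Let $y_1,\dots,y_s$ be the data variables, in the order in which the source procedure reads $y^0$. Put $h_*=(2s+3+N)n$ and $P=2h_*$. Put also $J=\lceil\gamma\log_2n\rceil\le n$, where the constant $\gamma$ is fixed at the end of this section.

\emph{Encoding.} Replace each variable of $p$ by a sum of $P$ shares and expand. No monomial contains two shares of one variable. Represent each share by a \emph{block} of $\ell$ qubits, where $\ell$ is an odd square exceeding both $2h_*$ and the number of monomials. Give each occurrence of a share its own qubit in that block. This produces a polynomial $\hat p$ in which each qubit occurs in at most one monomial.

A block is decoded by majority, and a variable is decoded as the sum of its decoded blocks. Let $d_b$ be the distance of the string on block $b$ from the nearer constant string. Put a bounded-degree multigraph on each block such that the number of edges with unequal ends satisfies $\cut_b\ge d_b$. The expanders of Ref.~\cite{GG}, with each edge repeated a constant number of times, have this property. Define
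\[
B=2^{-J\sum_b\cut_b}(-1)^{\hat p},\qquad A_e=1-BX_eB^{-1},\qquad
\hat X_e=(-1)^{\hat p}X_e(-1)^{\hat p}=X_e(-1)^{\partial_e\hat p}.
\]
Write $X_b=\prod_{e\in b}X_e$ and $\hat X_b=\prod_{e\in b}\hat X_e$. Suppose $b$ is a block of variable $j$. On strings in which the blocks of all other variables are constant,
\begin{equation}\label{logical}
\hat X_b=X_b(-1)^{\partial_jp}.
\end{equation}
Let $\omega_j$ be the number of blocks $b$ of variable $j$ with $X_b=-1$.

\emph{Nodes.} A node $\nu=(F,S,\Phi,h)$ consists of disjoint sets $F$ of \emph{fixed} and $S$ of \emph{summed} variables, a predicate $\Phi\in\{0,1\}$ of the decoded values of $F$, and a level $0\le h\le h_*$. The remaining variables are \emph{open}. The weight of the node is the operator $D_\nu=2^{E_\nu}$, where
\begin{equation}\label{weight}
E_\nu=J(\cut_F-d_F)+\max\{h\Phi,d_F\}-\pen_S,\qquad
\pen_S=\sum_{j\in S}\max\{\omega_j-P/2,\,0\}.
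\end{equation}
Here $\cut_F$ and $d_F$ are sums over the blocks of $F$. Let $\Gamma_F$ project onto the strings that are constant on each of these blocks. Then
\begin{equation}\label{lower}
E_\nu\ge h\Phi-\pen_S,\quad\text{with equality on the range of }\Gamma_F.
\end{equation}
We say that the qubits of $F$ have type $Z$ and those of $S$ have type $X$. The operator $E_\nu$ is an integer function of the outcomes of these qubits, each read in the basis of its type. Changing one outcome changes $E_\nu$ by $O(J)$. Indeed, a decoded value can change only when $d_F\ge(\ell-1)/2\ge h$ before and after, and then $\Phi$ plays no role.

We use the following nodes. Let $\Phi_k$ assert that $y_i=y_i^0$ for all $i\le k$.
\begin{center}
\begin{tabular}{l|l|l|l|l}
node&fixed&summed&predicate&level\\\hline
$R_k$, $0\le k\le s$&all&none&$\Phi_k$&$(k+1)n$\\
$C_k$, $0\le k\le s$&$y_1,\dots,y_k$&the rest&$\Phi_k$&$(2s+2-k)n$\\
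$T$&$F$&the rest&see below&$(2s+3+|F|)n$\\
$R_*$&all&none&$y\in Y^*$&$h_*$
\end{tabular}
\end{center}
There is a node $T$ for each procedure, each set $F$ on its list with $|F|<N$, and each action ``read $j$'' or ``stop''. Its predicate says that, on the given values, the procedure reads exactly $F$ and then takes this action. For the source procedure it also requires that some data variable in $F$ differ from its value in $y^0$.

Let $\nu^j$ be the node obtained from $\nu$ by opening variable $j$ at the same level. If $j$ was fixed, the new predicate says that the old one holds for some value of $j$. We add the following nodes:
\begin{itemize}
\item $R_k^{y_{k+1}}$ for $k<s$, $R_s^j$ for each multiplier $j$, and $R_*^j$ for each variable $j$;
\item $R_s^{\rm mul}$, obtained from $R_s$ by opening all multipliers;
\item $C_k^{y_k}$ for $k\ge1$, and $T^j$ for each $T$ with action ``read $j$'';
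\item a \emph{reset node} $\nu^0=(F,\emptyset,1,0)$ for each node $\nu=(F,S,\Phi,h)$ defined so far.
\end{itemize}

Finally, let $\nu$ be a stop node or a node in the first item. It has exactly one variable that is not fixed. For each block $b$ of this variable we add two \emph{test nodes} $\nu'$ and $\nu''$. The exponent $E_{\nu'}$ is $E_\nu$ with $X_b$ replaced by $+1$, and $b$ has no type at $\nu'$. At $\nu''$ the block has type $Z$, and
\[
E_{\nu''}=E_{\nu'}+J(\cut_b-d'_b),\qquad
d_b'(z)=\min\{d_b(z),\,1+\mathrm{dist}(z,\mathcal U)\},\qquad
\mathcal U=\{1^a0^{\ell-a}:0\le a\le\ell\}.
\]
These exponents also change by $O(J)$ when one outcome changes.

\emph{The system.} Two nodes are \emph{compatible} if no qubit has type $X$ at one and type $Z$ at the other. Their weights are then diagonal in a common product basis. A vector $f$ of our system assigns to each node a vector $f_\nu$ on all the blocks. Put $v_\nu=D_\nu f_\nu$ and
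\[
\|f\|^2=\sum_\nu\|v_\nu\|^2,\qquad
\cE(f)=\sum_{\nu,e}\|D_\nu A_ef_\nu\|+\sum_{\nu,\eta\text{ compatible}}\|\min(D_\nu,D_\eta)(f_\nu-f_\eta)\|.
\]
Let $\Pi_\Phi$ project onto the strings whose decoded values satisfy $\Phi$. Let $\Pi_\nu$ be the product of $\Gamma_F$, $\Pi_\Phi$, and the projectors onto $\omega_j<P$ for $j\in S$. The projector $\Pi_*$ keeps only $\Pi_{R_*}f_{R_*}$.

\begin{lemma}\label{family}
For large enough $\gamma$ this system is sound. It is gapped if the instance is unique.
\end{lemma}

\begin{proof}
Call a quantity \emph{negligible} if it is at most $\poly\cdot\cE(f)+n^{c}2^{-J}\|f\|$, where the constant $c$ is independent of $\gamma$. The first polynomial may depend on $\gamma$. Write $a\approx a'$ if $\|a-a'\|$ is negligible. The numbers of nodes and qubits are polynomials independent of $\gamma$, so negligible terms may be summed over them.

We use one comparison repeatedly. Let $\nu,\eta$ be compatible, let $\Pi$ be a projector commuting with both weights, and suppose $E_\nu\le E_\eta$ on its range. By the definition of $\cE$,
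\begin{equation}\label{compare}
\Pi v_\nu\approx2^{E_\nu-E_\eta}\,\Pi v_\eta .
\end{equation}
In particular $\Pi v_\nu\approx0$ if $E_\nu\le E_\eta-n$ on the range of $\Pi$. We first prove four facts, in which $\nu$ is not a test node.

\emph{(a) Fixed blocks are constant: $v_\nu\approx\Gamma_Fv_\nu$.}
Let $e$ be a qubit of a fixed variable, and let $\Pi_e$ project onto the strings in which $e$ is in the minority of its block. The cut terms cancel, so
\[
D_\nu A_eD_\nu^{-1}=1-D'\hat X_eD'^{-1},\qquad D'=2^{-Jd_F+\max\{h\Phi,d_F\}}\,2^{-\pen_S}.
\]
Flipping a minority qubit preserves the decoded values and raises the first exponent by at least $J-1$. The phase in $\hat X_e$ involves at most four other blocks, and replacing $X_b$ by $+1$ on these blocks lowers $\pen_S$ by between $0$ and $4$. Hence $\|2^{-\pen_S}\hat X_e2^{\pen_S}\|\le16$, and
\[
\|\Pi_ev_\nu\|\le\cE(f)+32\cdot2^{-J}\|v_\nu\|.
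\]
Summing over $e$ proves the claim.

\emph{(b) We have $v_{\nu^0}\approx0$ and $v_\nu\approx\Pi_\nu v_\nu$.}
On the range of $\Gamma_F$ we have $E_{\nu^0}=0$, while $E_{R_0}\ge n$ everywhere. Thus $v_{\nu^0}\approx0$ by (a) and \eqref{compare}. On the range of $\Gamma_F-\Pi_\nu$, either $\Phi=0$ or $\pen_S\ge P/2\ge h$. There $E_\nu\le0=E_{\nu^0}$, and \eqref{compare} gives the second claim.

\emph{(c) If $\nu$ is obtained by opening fixed variables of $\eta=(F',S,\Phi',h)$, then $\Pi_{\Phi'}v_\nu\approx v_\eta$.}
By \eqref{lower}, $E_\nu\le E_\eta$ on the range of $\Pi_{\Phi'}\Gamma_F$, with equality on the range of $\Pi_{\Phi'}\Gamma_{F'}$. Using (a), (b) and \eqref{compare},
\[
\Pi_{\Phi'}v_\nu\approx\Pi_{\Phi'}\Gamma_Fv_\nu\approx2^{E_\nu-E_\eta}\Pi_{\Phi'}\Gamma_Fv_\eta\approx\Pi_{\Phi'}\Gamma_{F'}v_\eta\approx v_\eta.
\]
If $\Phi'$ does not depend on the opened variables, (b) then gives $v_\nu\approx v_\eta$.

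\emph{(d) If $\nu$ has test nodes for block $b$, then $\hat X_bv_\nu\approx v_\nu$. The vectors at these test nodes have norm at most $2\|v_\nu\|$, up to a negligible term.}
For $e\in b$, the phase $\partial_e\hat p$ involves only fixed variables, so $\hat X_e$ commutes with $D_{\nu'}$. Define vectors $g(z)$ on the other blocks by
\[
v_{\nu''}=\sum_z2^{-Jd_b'(z)}\,\ket z_b\otimes(-1)^{\sum_{e\in b}z_e\partial_e\hat p}\,g(z).
\]
The term $\|D_{\nu''}A_ef_{\nu''}\|$ of $\cE$ gives
\[
2^{-Jd_b'(z)}\|g(z)-g(z^e)\|\le\cE(f).
\]
More precisely, the squares of the left side sum over $z$ to at most $\cE(f)^2$. Every $z\notin\mathcal U$ has a neighbor at which $d'_b$ is smaller by one, and each string has $\ell$ neighbors. So the part of $v_{\nu''}$ outside $\mathcal U$ is negligible. On $\mathcal U$ we have $d_b'=1$, except that $d'_b=0$ at the two constant strings. Walking along $\mathcal U$ gives $\|g(z)-g(0^\ell)\|\le\ell2^J\cE(f)$ for $z\in\mathcal U$. Hence only the two constant strings contribute to $v_{\nu''}$, up to a negligible term, and $g(1^\ell)\approx g(0^\ell)$. This says that $\hat X_bv_{\nu''}\approx v_{\nu''}$.

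Now $E_{\nu'}\le E_{\nu''}$, with equality when $b$ is constant. Thus $v_{\nu'}\approx v_{\nu''}$ by \eqref{compare}. Likewise $v_\nu\approx2^{E_\nu-E_{\nu'}}v_{\nu'}$. The last factor lies between $1/2$ and $1$ and commutes with $\hat X_b$. This proves (d).

We now show that $v_\nu\approx0$ at every node other than $R_*$, the nodes $R_*^j$ and their test nodes. Facts (b) and (d) take care of the reset nodes and reduce test nodes to the nodes they belong to.

\emph{Stop nodes.} Let $j$ be the unread variable. The predicate implies $\partial_jp=1$. By (b), (d) and \eqref{logical}, $X_bv_T\approx-v_T$ for all $P$ blocks of $j$. So $v_T$ is concentrated on $\omega_j=P$, and (b) gives $v_T\approx0$.

\emph{Nodes with action ``read $j$''.} Consider the range of $\Pi_{T^j}$. Whatever value the blocks of $j$ decode to, the predicate of some node with fixed set $F\cup\{j\}$ holds. This is the next node of the same procedure or, by property 2 of Lemma \ref{sum}, the node $R_*$. It has the same summed variables as $T^j$, and its level is higher by $n$. By \eqref{lower} and \eqref{compare}, $v_{T^j}\approx0$. Since $E_T\le E_{T^j}$, also $v_T\approx0$.

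\emph{The nodes $C_k$.} The node $C_0$ differs from the first node of the sink procedure only in having a level lower by $n$, so $v_{C_0}\approx0$. Let $k\ge1$, $j=y_k$, $\nu=C_k^j$ and $v=v_\nu$. On the part of the range of $\Pi_\nu$ where $j$ decodes to $1+y_k^0$, the predicate of a node of the source procedure with fixed set $\{y_1,\dots,y_k\}$ holds. Its level is higher by at least $n$, so this part of $v$ is negligible. By (c), $v\approx v_{C_k}$.

Let $\bar Z$ be a product of one $Z$ from each block of $j$. By (b) at $C_k$, we get $\bar Zv\approx(-1)^{y_k^0}v$. On the part of the range of $\Pi_\nu$ with $\omega_j\le P/2$, we have $E_{C_{k-1}}=E_\nu+n$. So this part of $v$ is negligible. But $\bar Z$ anticommutes with $X_b$ for every block of $j$, so it maps $\omega_j$ to $P-\omega_j$. The part with $\omega_j>P/2$ is therefore negligible too, and $v_{C_k}\approx v\approx0$.

\emph{The node $R_s$.} By (c), the vectors at $R_s$, $R_s^j$ and $R_s^{\rm mul}$ agree up to negligible terms. By (d), \eqref{logical} and property 3 of Lemma \ref{sum}, they are concentrated where $X_b=+1$ for every block of every multiplier. There, on the range of $\Pi_{R_s^{\rm mul}}$, we have $E_{C_s}=E_{R_s^{\rm mul}}+n$. So they are negligible.

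\emph{The nodes $R_k$, $k<s$.} By (c), the vectors at $R_k$ and $R_k^{y_{k+1}}$ agree up to a negligible term. Comparison with $R_{k+1}$ shows that their part with $y_{k+1}=y_{k+1}^0$ is negligible. By (d) they are approximately invariant under an operator $\hat X_b$ that flips the decoded value of $y_{k+1}$. So they are negligible.

It remains to treat $v=v_{R_*^j}$. Let $\Phi_*$ be the predicate of $R_*$, and let $b$ be a block of $j$. On the range of $\Pi_{R_*^j}$, the predicate $\Phi_*$ holds before or after applying $\hat X_b$. By (b), (c) and (d), $\|v\|\le2\|v_{R_*}\|$ up to a negligible term. Summing over all nodes,
\begin{equation}\label{total}
\|f\|\le n^c\|\Pi_*f\|+\poly\cdot\cE(f)+n^c2^{-J}\|f\|,
\end{equation}
with $c$ independent of $\gamma$. For large $\gamma$ the last term can be absorbed on the left. This proves soundness.

Suppose now that $|Y^*|=1$. Consider the operators $\hat X_b$ for blocks of multipliers, and $\hat X_b\hat X_{b'}$ for two blocks of the same data variable. They commute with $\Pi_{\Phi_*}$, so by (c) and (d) each fixes $v_{R_*}$ up to a negligible term. They are commuting involutions. They permute the basis strings in the range of $\Pi_{R_*}$ up to sign, and together they act transitively on these strings. Their common fixed space $\mathcal L$ in this range therefore has dimension at most one. Applying $\Pi_{R_*}$ and then their $+1$ projectors, one after another, shows that $v_{R_*}$ is at negligible distance from $\mathcal L$. On the subspace of vectors $f$ with $v_{R_*}\perp\mathcal L$, which has codimension at most one, $\|\Pi_*f\|$ is thus negligible. For large $\gamma$, \eqref{total} gives $\|f\|\le\poly\cdot\cE(f)$ on this subspace.
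\end{proof}

\section{Reduction to a single weight}

Call an integer function $E$ on strings \emph{regular} if it is polynomially bounded, is computable in polynomial time, and satisfies $|E(x)-E(x^i)|=O(\log n)$. Each $E_\nu$ is a regular function of the measurement outcomes. We now store the node in a control register.

\begin{lemma}\label{control}
The system of Lemma \ref{family} is refined by a weighted circuit $(W,4^E)$ with $E$ regular. The set $\Omega$ is efficiently recognizable, and each of its strings displays a solution.
\end{lemma}

\begin{proof}
Choose an integer $U\le\poly$ with $|E_\nu|\le U/2$ for all $\nu$. The control register has a \emph{counter} of $2U$ bits for each node, and a \emph{mode bit} for each qubit of the blocks. Let $W$ be $B$ followed by a Hadamard gate on each of these qubits, controlled by its mode bit. For a control string $c$, let $\mathsf H_c$ be the resulting product of Hadamard gates, and put $f_c=\mathsf H_cf(c,\cdot)$. The operators $1-WX_iW^{-1}$ then send $f$ to
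\begin{equation}\label{ctl}
c\mapsto\mathsf H_c(f_c-f_{c^i})\quad\text{for a control bit }i,\qquad
c\mapsto\mathsf H_cA_ef_c\quad\text{for a qubit }e\text{ of a block}.
\end{equation}

The string $c_\nu$ has counter $\nu$ full, all other counters empty, and the mode bits set exactly on the qubits of type $X$ at $\nu$. For each unordered compatible pair $\nu,\eta$, join $c_\nu$ to $c_\eta$ by the following path of single flips. Attach a function $E_t(x)$ of the outcomes $x$ to each of its points $t$.
\begin{enumerate}
\item Fill half of counter $\eta$, and set the mode bits of all qubits of type $X$ at $\eta$. Here $E_t=E_\nu$.
\item Fill the other half. After $\sigma$ of these flips, $E_t=\mathrm{median}(E_\nu-\sigma,E_\eta,E_\nu+\sigma)$.
\item Clear the mode bits of the qubits not of type $X$ at $\eta$, and empty counter $\nu$. Here $E_t=E_\eta$.
\end{enumerate}
Let $\mathcal T$ be the set of all these control strings.

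We claim that $|E_t(x)-E_{t'}(x)|\le\mathrm{dist}(t,t')$ on $\mathcal T$. This is clear for two points on a common path, and for two points at distance at least $U$. Every node that enters the definition of $E_t$ has at least $U$ ones in its counter at $t$. So if $\mathrm{dist}(t,t')<U$ and two different nodes enter $E_t$ or $E_{t'}$, both counters are nonempty at both points, and the points lie on a common path. If only one node enters, then $E_t=E_{t'}$. This proves the claim. Define
\[
E(c,x)=\max_{t\in\mathcal T}\big[E_t(x)-J'\,\mathrm{dist}(c,t)\big],
\]
with an integer $J'=O(\log n)$ chosen below. This function is regular, and by the claim it equals $E_t(x)$ at $c=t\in\mathcal T$.

Let $\tau f=(f_{c_\nu})_\nu$, and let $\Omega$ consist of the strings $(c_{R_*},x)$ with $x$ in the range of $\Pi_{R_*}$. The third inequality in \eqref{ref} is immediate.

For $c\notin\mathcal T$ and any $x$, take a maximizing $t$ and a bit $i$ in which $c$ and $t$ differ. By \eqref{ctl}, $f(c,x)-(A_if)(c,x)$ is a combination of at most two values $f(c^i,x')$ with $\mathrm{dist}(x,x')\le1$, with coefficients of modulus at most one. At these strings $E(c^i,x')\ge E(c,x)+J'-O(J)$. Thus the part of $f$ outside $\mathcal T$ has norm at most $\cE(f)+\poly\cdot2^{-J'}\|f\|$, with a polynomial independent of $J'$. Choose $J'$ so that the last term is at most $\|f\|/2$.

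Now consider a path. By compatibility, the operator $\mathsf H_t2^{E_t}\mathsf H_t$ equals $D_\nu$ throughout stage 1 and $D_\eta$ throughout stage 3. Summing \eqref{ctl} along these stages gives $\|D_\nu(f_t-f_{c_\nu})\|\le\poly\cdot\cE(f)$ and $\|D_\eta(f_t-f_{c_\eta})\|\le\poly\cdot\cE(f)$, respectively. During stage 2 the basis is constant, and for each $x$ the weight $2^{E_t(x)}$ is monotone in $t$. Summing \eqref{ctl} for each $x$ therefore bounds $\|\min(D_\nu,D_\eta)(f_{c_\nu}-f_{c_\eta})\|$ by $\poly\cdot\cE(f)$. This proves the first inequality in \eqref{ref}. Summing instead from $t$ toward the heavier end of stage 2, for each $x$, bounds the weighted norm of $f(t,\cdot)$ by $\|D_\nu f_{c_\nu}\|+\|D_\eta f_{c_\eta}\|+\poly\cdot\cE(f)$. This proves the second.
\end{proof}

\section{Reduction of regular weights to factor graphs}

Say that a positive weight $\mu$ on strings is \emph{mixing} if, after normalization,
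\[
\mathrm{Var}_\mu(g)\le\poly\cdot\sum_i\mathbb E_\mu|g(a)-g(a^i)|^2\quad\text{for all }g.
\]
Products of mixing weights are mixing, by the tensorization of variance.

We use the following case of the canonical path method \cite{DS}. Suppose $\mu(a^i)\le\poly\cdot\mu(a)$. Suppose the strings form a rooted tree of polynomial depth, in which each string $a$ differs from its parent $\pi(a)$ in at most two bits. If the subtree below every $a$ has total weight at most $\poly\cdot\mu(a)$, then $\mu$ is mixing. Indeed, the Cauchy--Schwarz inequality gives
\[
\sum_a\mu(a)|g(a)-g(\text{root})|^2\le\text{depth}\cdot\sum_{a\ne\text{root}}\mu(\text{subtree of }a)\,|g(a)-g(\pi(a))|^2.
\]

\begin{lemma}\label{average}
Let $(W\otimes1,\rho')$ be a weighted circuit on strings $(x,a)$. If $\rho'(x,\cdot)$ is mixing, uniformly in $x$, then this circuit refines $(W,\rho)$, where $\rho(x)=\sum_a\rho'(x,a)$.
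\end{lemma}

\begin{proof}
Let $\tau f$ be the conditional expectation of $f$ given $x$. Its norm is the same whether we regard it as a function of $x$ or of $(x,a)$. Mixing gives $\|f-\tau f\|\le\poly\cdot\cE(f)$. For a bit $i$ of $x$ we have $A_i\tau f=A_if-A_i(f-\tau f)$, and $A_i$ has polynomial norm. Finally $\|\Pi_*\tau f\|\le\|\Pi_*f\|$ by Jensen's inequality.
\end{proof}

A single local circuit cannot apply the weight $4^E$, because one faulty gate could change $E$ by a large amount. We use a separate circuit for each threshold of $E$.

\begin{lemma}\label{local}
If $E$ is regular, then $(W,4^E)$ is refined by a weighted circuit $(W',1)$ whose distribution on the original bits differs by $o(1)$ in total variation.
\end{lemma}

\begin{proof}
Shift $E$ so that $0\le E\le U\le\poly$. Let $x$ have $N'$ bits, and let $\Lambda=4^{\max_{x,i}|E(x)-E(x^i)|}\le\poly$. The parameter $\delta$ below is a sufficiently small inverse polynomial.

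\emph{Copies.} Add strings $x_1,\dots,x_U$, and put $x_0=x$. A \emph{wall} is a pair $(u,i)$ such that $x_u$ and $x_{u-1}$ differ in bit $i$. Given $x$, a configuration is determined by its set of walls. Give it the weight
\begin{equation}\label{chain}
\delta^{\#\text{walls}}\prod_{u=1}^U4^{[E(x_u)\ge u]}.
\end{equation}
Order the walls lexicographically. If $(u,i)$ is the last wall, then $x_u=\dots=x_U$, and deleting it flips bit $i$ in all these copies. At most $|E(x_u)-E(x_u^i)|$ of the threshold tests change, so the product in \eqref{chain} changes by a factor of at most $\Lambda$. The total weight given $x$ therefore lies between $4^{E(x)}$ and $4^{E(x)}\sum_{j\ge0}(N'U\delta\Lambda)^j=4^{E(x)}(1+o(1))$.

Define the parent of a configuration by flipping only bit $i$ of $x_u$. This moves the last wall to $(u+1,i)$, or deletes it if $u=U$. The tree has depth at most $N'U^2$, and its root has no walls. A descendant of a configuration with $k\ge1$ walls has the same first $k-1$ walls, followed by some number $j\ge1$ of others. So its subtree has relative weight at most
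\[
\sum_{j\ge1}(N'U)^j\delta^{j-1}\Lambda^{j+1}\le\poly.
\]
Hence \eqref{chain} is mixing for each $x$. Lemma \ref{average} applies, since a factor $1+o(1)$ in the weight does not affect \eqref{ref}.

\emph{Thresholds.} Fix $u$, and compute $[E(x_u)\ge u]$ by a circuit of $L'$ gates in which fan-in and fan-out are bounded. Order the gates topologically, with the output last. We give this circuit a clock, as in the history construction \cite{KSV}. Gate $t$ gets two bits $(r_t,a_t)$, and $r_0=1$. Check $t$ passes if $(r_t,a_t)=(0,0)$, or if $r_{t-1}=r_t=1$ and $a_t$ is the value of the gate on its stored inputs. Give each failed check a factor $\delta$, and give $a_{L'}=1$ a factor $3L'+4$.

The configurations with no failed check are the $L'+1$ partial evaluations. Their total weight is $(L'+1)4^{[E(x_u)\ge u]}$. Within a stretch of passed checks, the bits are determined by the earlier bits and by the position at which the pairs become zero. Hence any initial segment of pairs has at most $(4L')^k(L'+1)^{k+1}$ completions with $k$ further failures. For small $\delta$, the total weight of all configurations is thus $(L'+1)4^{[E(x_u)\ge u]}(1+o(1/U))$.

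Define the parent of a configuration by resetting its last nonzero pair to $(0,0)$. The descendants of a configuration are the completions of its initial segment up to that pair. The same count shows that they have polynomial relative weight. So this weight is mixing, and so is its product over $u$. We replace each threshold factor in \eqref{chain} by its circuit and apply Lemma \ref{average} again.

The final weight $\rho$ is a product of factors of bounded arity and polynomial ratio, and every bit occurs in boundedly many factors. Its marginal on $x$ is proportional to $4^{E(x)}(1+o(1))$. Thus $W'=\sqrt\rho\,(W\otimes1)$ has constant depth, and $f\mapsto\sqrt\rho f$ identifies $(W\otimes1,\rho)$ with $(W',1)$.
\end{proof}

\section{Reduction to a graph state on the square lattice}

We use measurement-based computation \cite{RB}, with postselection softened to an invertible map as in Refs.~\cite{ABN,MT,HWM}. What must be shown is that this preserves our two inequalities. Write $\Sigma_\delta=\ket+\bra++\delta\ket-\bra-$, and let $\Pi^-_v$ project qubit $v$ onto $\ket-$.

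We first note that $H_Q$ controls every local operator that annihilates $\ket Q$. Let $G$ have bounded degree, let $O$ act on a bounded set $I$ of qubits, and suppose $O\ket Q=0$. Then
\begin{equation}\label{dominate}
\|O\phi\|\le\|O\|\,\kappa^{O(1)}\,\cE(\phi).
\end{equation}
To see this, put $\Pi=\prod_{i\in I}(1+K_i)/2$. The range of $\Pi$ is spanned by the vectors obtained from $\ket G$ by applying $Z$ to qubits outside $I$. The operator $M^{-1}OM$ acts on $I$, so it annihilates all of them. Thus $O=O(1-\widetilde\Pi)$. Telescoping writes $1-\widetilde\Pi$ as a sum of terms $(1-\widetilde K_i)/2$, each multiplied on the left by an operator of norm $\kappa^{O(1)}$.

\begin{lemma}\label{graph}
Every weighted circuit $(W,1)$ is refined by a QGM of bounded degree with $\kappa\le\poly$, whose distribution on the original bits differs by $o(1)$.
\end{lemma}

\begin{proof}
Each gate of $W$ is, up to a scalar, a bounded product of Hadamard gates, controlled-$Z$ gates and one-qubit diagonal gates of polynomial condition number. For a diagonal gate, expand its logarithm in products of $Z$ and compute each parity with CNOT gates. A controlled Hadamard gate is a controlled-$Z$ gate conjugated by a one-qubit unitary, which has an Euler decomposition.

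Cut each wire at its Hadamard gates. The segments are the vertices of $G$, and the Hadamard and controlled-$Z$ gates are its edges, counted modulo two. Call the last segment of each wire an output vertex, and the others inner vertices. Let $M_v$ be the product of the diagonal gates on segment $v$, multiplied on the left by $\Sigma_\delta$ if $v$ is inner.

Write $\phi=\sum_e\ket e\otimes\phi_e$, where $\ket e$ has the inner vertices of the set $e$ in state $\ket-$ and the others in state $\ket+$. Let $W_e$ be $W$ with a $Z$ inserted on each segment in $e$. Summing over the values of the segments gives $Q_e=\delta^{|e|}W_e\ket{+\cdots+}$, up to a common constant. So the following operators annihilate $\ket Q$:
\[
O_i=\sum_e\ket e\bra e\otimes(1-W_eX_iW_e^{-1}),\qquad
O'_v=\Pi_v^--\delta\sum_{e\not\ni v}\ket{e\cup v}\bra e\otimes W_{e\cup v}W_e^{-1}.
\]
Since the depth is constant, each acts on boundedly many qubits. Both sums over $e$ have norm bounded by a polynomial independent of $\delta$.

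Put $\tau\phi=\phi_\emptyset$. Applying \eqref{dominate} to $O_i$ gives $\cE(\tau\phi)\le\poly\cdot\cE(\phi)$. Applying it to $O_v'$ and summing over $v$ gives, for a small enough inverse polynomial $\delta$,
\[
\big\|\phi-\ket\emptyset\otimes\phi_\emptyset\big\|\le\poly\cdot\cE(\phi)+\|\phi\|/n.
\]
This proves \eqref{ref}. Taking $\phi=\ket Q$ proves the claim about distributions.
\end{proof}

\begin{lemma}\label{lattice}
Every QGM of bounded degree with $\kappa\le\poly$ is refined by a lattice QGM of polynomial condition number, whose distribution on the original qubits differs by $o(1)$.
\end{lemma}

\begin{proof}
Place vertex $i$ at site $(i,i)$. Route the edge $ij$, $i<j$, from $(i,i)$ through $(j,i)$ to $(j,j)$. Only routes with an endpoint $a$ or $b$ visit site $(a,b)$, so each site is visited by boundedly many routes. Subdivide each edge by placing a new vertex at each end of every lattice bond on its route. An edge $uv$ becomes a path $u,w_1,\dots,w_{2k},v$, and the edges between different sites form a matching. Give each new vertex the matrix $\Sigma_\delta$.

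For a new vertex $w_j$, define a product of the new stabilizers by
\[
S_{w_j}=K_{w_{j+1}}K_{w_{j+3}}\cdots K_{w_{2k}}=Z_{w_j}X_{w_{j+1}}X_{w_{j+3}}\cdots X_{w_{2k}}Z_v\qquad(j\text{ odd}),
\]
and symmetrically toward $u$ when $j$ is even. For an old vertex $u$, let $S_u$ be $K_u$ multiplied by $K_{w_2}K_{w_4}\cdots K_{w_{2k}}$ for each path leaving $u$. Then $S_u$ is the old stabilizer of $u$ times a product of $X$ operators on new vertices.

Let $S_t=K_{i_1}\cdots K_{i_t}$ be a partial product of one of these operators $S$, in the order given. Apart from $X$ operators on new vertices, which commute with $\Sigma_\delta$, it has boundedly many Pauli factors. Hence $\|\widetilde S_t\|\le\poly$, and
\[
\|(1-\widetilde S)\phi\|=\Big\|\sum_t\widetilde S_{t-1}(1-\widetilde K_{i_t})\phi\Big\|\le\poly\cdot\cE(\phi).
\]

Let $\tau\phi$ be the component of $\phi$ with all new vertices in state $\ket+$. The estimate for $S_u$ gives $\cE(\tau\phi)\le\poly\cdot\cE(\phi)$. Next, $\Pi^-\Sigma_\delta Z\Sigma_\delta^{-1}=\delta\ket-\bra+$, so $\|\Pi_w^-\widetilde S_w\|\le\delta\kappa$, where $\kappa$ is the old condition number. Thus $\|\Pi_w^-\phi\|\le\poly\cdot\cE(\phi)+\delta\kappa\|\phi\|$. For a small enough inverse polynomial $\delta$, the part of $\phi$ discarded by $\tau$ has norm at most $\poly\cdot\cE(\phi)+\|\phi\|/n$. This proves \eqref{ref}. The map $\tau$ sends the new ground state to a multiple of the old one, which proves the claim about distributions.

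Finally, we can make all bond dimensions equal by adding disjoint edges with identity matrices. They contribute an independent tensor factor with constant gap.
\end{proof}

\section{Proof of Theorems 1 and 2}

\begin{proof}
Lemmas \ref{sum}--\ref{control} give a sound weighted circuit $(W,4^E)$ with $E$ regular, in which every string of $\Omega$ displays a solution. Lemmas \ref{local}--\ref{lattice} refine it to a lattice QGM with $\kappa\le\poly$. This QGM is sound, which is Theorem \ref{t2}.

For a unique instance, $(W,4^E)$ is also gapped. Soundness, applied to the vector $\psi$ with $\cE(\psi)=0$, shows that $\Omega$ has probability at least $1/\poly$. Add a bit $o$ on which neither $W$ nor $E$ depends. By Lemma \ref{average} the circuit is still gapped. Now add an integer $J''=O(\log n)$ to $E$ on the strings that lie in $\Omega$ and in which $o$ equals bit $i$ of the displayed solution. The new exponent is regular, and the weight changes by at most a polynomial factor, so the circuit remains gapped. For $J''$ large enough, $o=u_i^*$ has probability at least $0.999$. Apply Lemmas \ref{local}--\ref{lattice}, and let $o$ be the only visible qubit. The resulting lattice QGM has $\kappa\le\poly$, $\Delta\ge1/\poly$ and $q(u_i^*)\ge0.999-o(1)$.

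The entries of the $M_i$ can be computed to precision $2^{-n}$ in polynomial time. Rounding them gives another QGM and changes $H_Q$ by at most $\poly\cdot2^{-n}$ in norm. This preserves both spectral bounds. In the gapped case it changes the normalized ground state by $o(1)$, so $q(u_i^*)\ge0.99$ also holds after rounding.
\end{proof}

\end{document}
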